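# A Short Regret Analysis of Adaptive Greedy Play with Dying Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AG-L algorithm of Tracà, Rudin and Yan plays a mortal bandit greedily and explores only among long-lived arms. Their main theorem bounds its regret by a sum over all histories of the game. We show with two-armed examples that this theorem is false as stated, so it cannot be proved at full strength. We prove a replacement under the same hypotheses: an explicit finite-time estimate of the regret, from above and from below. The proof has three short steps and uses only second moments. In a class of games with long lifetimes, the estimate is asymptotically exact and implies a repaired form of the original bound.

## 1 INTRODUCTION

A recommender that chooses among news stories or advertisements must learn from options that expire. Chakrabarti et al. (2008) modeled this as the *mortal* bandit problem and proposed the adaptive greedy algorithm (AG), which explores more often when its best estimate is low. Tracà et al. (2019) confined this exploration to arms with a long remaining life, obtaining AG-L. Their main result, Theorem 2.1 of that paper, is a finite-time regret bound for AG-L. We call it the *history bound*, and we know of no later proof or correction of it. Their separate theorem on UCB-L is not treated here.

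The argument for the history bound enumerates all sequences of decisions. At each turn it computes the law of the largest estimate with a matrix permanent and applies Hoeffding's inequality. It treats the rewards as independent samples from their original laws even after conditioning on the decisions. Such conditioning changes the law of the estimates (see Shin et al., 2020).

Our analysis compares AG-L with a player who follows the same rule but knows the means. It rests on one observation: *an overestimated arm can suppress exploration only by being played itself*. A single estimate therefore controls both the cost of exploiting wrong arms and the exploration lost by the right one.

Several ingredients are standard:

- Separating exploration from exploitation and counting exploratory pulls follows the analysis of $\varepsilon$-greedy by Auer et al. (2002).
- Adding and subtracting the score of the chosen arm, then summing its errors over pull counts, is familiar from index policies (Russo and Van Roy, 2014).
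- Drawing all rewards in advance is described by Lattimore and Szepesvári (2020, Section 4.6).

Bayati et al. (2020) and Jedor et al. (2021) give related analyses of purely greedy play.

Section 2 states the new bound and relates it to the history bound. Section 3 gives the counterexamples. The proofs of the results in Section 2 are in the appendices.

## 2 REGRET WHEN EXPLORATION DEPENDS ON ARM LIFE

The game has $n$ turns and a finite set $M$ of arms. Arm $j$ is available during an interval $L_j\subseteq\{1,\dots,n\}$, and $M_t\neq\emptyset$ is the set of arms available at turn $t$. Exploration is restricted to a nonempty *pool* $M_t(\mathcal L)\subseteq M_t$. As in the history bound, these sets are arbitrary and nonrandom. Let $\pi_t$ be the uniform distribution on the pool.

All rewards are independent, and those of arm $j$ have a common law on $[a,b]$ with mean $\mu_j$. Put $r=b-a$. The map $x\mapsto(x-a)/r$ leaves the decisions of AG-L unchanged and divides its regret by $r$. We therefore take $[a,b]=[0,1]$ unless we say otherwise.

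Fix a best available arm $i_t^*$ at each turn, with mean $\mu_t^*$, and let $\Delta_{j,t}=\mu_t^*-\mu_j$. If $I_t$ is the arm played at turn $t$, the regret is
$$R_n=\sum_{t=1}^n\Delta_{I_t,t}.$$

### 2.1 A TWO-SIDED BOUND FOR AG-L

Let $\hat X_j(t)$ be the average reward received from arm $j$ before turn $t$, or $0$ if $j$ has not been played.

> **Algorithm 1: AG-L** (Tracà et al., 2019)
>
> Play arms $1,\dots,m_I$ at turns $1,\dots,m_I$. At each later turn $t$:
>
> 1. Choose a *leader* $G_t\in M_t$ with the largest estimate, breaking ties by any rule. Let $Y_t=\hat X_{G_t}(t)$.
> 2. With probability $Y_t$, *exploit* by playing $G_t$. Otherwise *explore* by playing an arm drawn from $\pi_t$.

An unplayed arm is never exploited, since its estimate is $0$.

Write $R_I=\sum_{j=1}^{m_I}\Delta_{j,j}$ for the initialization regret and $\bar\Delta_t=\sum_j\pi_t(j)\Delta_{j,t}$ for the average gap in the pool. If Algorithm 1 used the true means in place of the estimates, its expected regret would be
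$$R_n^\circ=R_I+\sum_{t=m_I+1}^n(1-\mu_t^*)\,\bar\Delta_t .$$

Let $\ell_j(t)=|L_j\cap\{1,\dots,t\}|$ be the age of arm $j$. Let $\nu_{i,s}$ be the largest mean in $M_s\setminus\{i\}$, or $0$ if that set is empty. With $i=i_t^*$, define
$$\Lambda_t=\sum_{\substack{s\in L_i\\ m_I<s<t}}\pi_s(i)\,(1-\nu_{i,s}),
\qquad
S_t=\sum_{j:\,L_j\cap L_i\ne\emptyset}\sqrt{\ell_j(t)} .$$
The *exposure* $\Lambda_t$ measures the opportunity there has been to sample the arm that is now best.

> **Theorem 2.1.** For all reward laws on $[0,1]$, all lifetimes, all pools and all $n\ge m_I$,
> $$-\frac12\sum_{j\in M}\sqrt{|L_j|}\;\le\;\mathbb E[R_n]-R_n^\circ\;\le\;\frac12\sum_{j\in M}\sqrt{|L_j|}+2\sum_{t=m_I+1}^n\min\Big\{1,\frac{S_t}{\Lambda_t}\Big\},$$
> where the minimum is $1$ if $\Lambda_t=0$.

The proof is in Appendix A. Taking $M_t(\mathcal L)=M_t$ gives a bound for AG.

The sum of square roots pays for overestimating leaders. The last sum pays for underestimating the best arm. Exposure gained early in life continues to count after that arm leaves the pool. Some term of this kind is necessary, because a best arm that is never initialized and never in the pool is never played. We have not optimized the dependence on the number of arms.

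### 2.2 COMPARISON WITH THE HISTORY BOUND

A history $h\in\mathcal H_{t-1}$ records, for each turn $m_I<s<t$, an arm $i_s\in M_s$ and whether it was explored or exploited. Let $t_j$ be the number of pulls of $j$ before turn $s$ under $h$, including initialization. Let $q_s(h)$ be the expected maximum over $M_s$ of independent sample averages with these sample sizes, rescaled to $[0,1]$. Put
$$u_s(h,j)=\prod_{i\in M_s:\,\mu_i>\mu_j}\Big(e^{-t_j(\mu_i-\mu_j)^2/(2r)}+e^{-t_i(\mu_i-\mu_j)^2/(2r)}\Big).$$

After integration over the law of the maximum, the weights of Tracà et al. (2019) are
$$\frac{1-q_s(h)}{|M_s|}\ \text{ for exploring } j,\qquad q_s(h)\,u_s(h,j)\ \text{ for exploiting } j. \tag{1}$$
For $s<t$, let $U_s(h,i_s)$ be the weight of the decision recorded in $h$. Let $U_t(h,j)$ be the sum of the two weights of $j$ at turn $t$. The history bound asserts that
$$\mathbb E[R_n]\le R_I+\sum_{t=m_I+1}^n\ \sum_{j\in M_t(\mathcal L)}\Delta_{j,t}\sum_{h\in\mathcal H_{t-1}}U_t(h,j)\prod_{s=m_I+1}^{t-1}U_s(h,i_s). \tag{2}$$
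The version in their supplement sums over $j\in M_t$.

Both versions are false, and the examples in Section 3 point to three repairs: sum over $M_t$, replace $1/|M_s|$ in (1) by $\pi_s(j)$, and rescale the rewards to $[0,1]$. Let $B_n$ be the right side of (2) after these repairs. For AG with rewards in $[0,1]$, the repairs change nothing.

> **Corollary 2.2.** Consider a game with a fixed number of stages, each of $\tau$ turns, in which the available set and the pool are constant on each stage. Suppose that all means lie in $(0,1)$, that the first stage has two arms with different means, and that each arm is in the pool during the first stage of its life. Let $\tau\to\infty$ with everything else fixed. Then $R_n^\circ=\Theta(n)$, and there is a constant $Z>1$ such that
> $$\mathbb E[R_n]=R_n^\circ+\mathcal O(\sqrt n\log n),\qquad B_n\ge Z\,R_n^\circ-o(n).$$
> In particular, for all large $\tau$ the upper bound on $\mathbb E[R_n]$ in Theorem 2.1 is smaller than $B_n$.

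The proof is in Appendix B. With one stage, this covers AG in the classical setting where arms never die.

## 3 COUNTEREXAMPLES TO THE HISTORY BOUND

In the first three examples, arm 1 is uniform on $[0,1/5]$, arm 2 is uniform on $[0,1/10]$, and both are initialized. The gap is $1/20$. Both arms are available at turn 3, and any later turn has only one available arm and contributes no regret. It therefore suffices to compare $\mathbb P(I_3=2)$ with the weight that (2) gives to arm 2 at turn 3.

Let $X_1,X_2$ be the initial rewards. Then $q=q_3=\mathbb E[\max(X_1,X_2)]<1/5$, and arm 2 is exploited at turn 3 with probability
$$\mathbb E\big[X_2\mathbf 1\{X_2>X_1\}\big]=5\,\mathbb E[X_2^2]=\tfrac1{60}.$$

**The worse arm dies first.** Take $M_3(\mathcal L)=\{1\}$. The right side of (2) equals $R_I$, whatever the values of the $U$'s. But $\mathbb E[R_n]=R_I+\frac1{20}\cdot\frac1{60}$, so (2) fails.

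**The better arm dies first.** Take $M_3(\mathcal L)=\{2\}$. Since $u_3(h,2)\le2$ and $q<1/5$,
$$U_3(h,2)\le\frac{1-q}2+2q<1-q\le\mathbb P(I_3=2).$$
This refutes both (2) and the version in the supplement.

**No life regulation, with a wide reward range.** Take $M_3(\mathcal L)=\{1,2\}$, multiply all rewards by $r=3200$, and use $[a,b]=[0,r]$. The algorithm is unchanged, but now $u_3(h,2)=2e^{-4}$. Hence
$$U_3(h,2)<\frac{1-q}2+\frac25e^{-4}<\frac{1-q}2+\frac1{60}=\mathbb P(I_3=2),$$
and (2) fails for AG too. The printed integrals also omit a Jacobian factor $r$. Reading them literally makes the left side smaller still.

**The repairs do not rescue the original argument.** That argument bounds the probability of each history by $\prod_sU_s(h,i_s)$. Run AG on $[0,1]$ with two initialized arms, uniform on $[1/2,1]$ and on $[0,1/2]$ respectively. Consider the history that explores arm 2 at turns 3 and 4. The exploration probability is $1-X_1$ at both turns, so
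$$\mathbb P(h)=\tfrac14\,\mathbb E[(1-X_1)^2]=\tfrac1{48}>\tfrac1{64}=\tfrac14\big(\mathbb E[1-X_1]\big)^2=U_3U_4 .$$

## 4 CONCLUSIONS

The history bound is false as stated, so Theorem 2.1 replaces it rather than reproves it. The new theorem covers the same algorithm and the same games at every horizon. Its proof needs no histories, permanents or tail inequalities. We obtain the repaired inequality $\mathbb E[R_n]\le B_n$ only in the setting of Corollary 2.2, and we neither prove nor refute it in general. Our counterexamples do not bear on the experiments of Tracà et al. (2019).

## References

P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

M. Bayati, N. Hamidi, R. Johari and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

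D. Chakrabarti, R. Kumar, F. Radlinski and E. Upfal. Mortal multi-armed bandits. *Advances in Neural Information Processing Systems 21*, 273–280, 2008.

M. Jedor, J. Louëdec and V. Perchet. Be greedy in multi-armed bandits. arXiv:2101.01086, 2021.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

J. Shin, A. Ramdas and A. Rinaldo. On conditional versus marginal bias in multi-armed bandits. *International Conference on Machine Learning*, PMLR 119, 2020. arXiv:2002.08422.

S. Tracà, C. Rudin and W. Yan. Reducing exploration of dying arms in mortal bandits. *Uncertainty in Artificial Intelligence*, 2019. PMLR 115:156–163. arXiv:1907.02571.

## A The proof of the two-sided bound

We use one elementary fact. Write $x^+=\max(x,0)$.

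> **Proposition 1.** Let $Z_1,\dots,Z_k$ be $[0,1]$-valued and adapted to a filtration $(\mathcal G_l)$, and let $\Sigma=\sum_{l=1}^k(Z_l-\mathbb E[Z_l\mid\mathcal G_{l-1}])$. Then $\mathbb E[\Sigma^+]=\mathbb E[(-\Sigma)^+]\le\sqrt k/4$.

*Proof.* The summands are centered and orthogonal, and each has variance at most $1/4$. Both expectations equal $\frac12\mathbb E|\Sigma|\le\frac12(\mathbb E[\Sigma^2])^{1/2}\le\sqrt k/4$. ∎

To prove Theorem 2.1, let $\mathcal F_t$ contain everything known just before the draw that decides whether to explore at turn $t$, including $G_t$. For $t>m_I$, define the *deficit* and the weighted *overshoot* by
$$D_t=(\mu_t^*-Y_t)^+,\qquad V_t=Y_t\,(Y_t-\mu_{G_t})^+ .$$

**First step: The regret of one turn.**

We have $\mathbb E[\Delta_{I_t,t}\mid\mathcal F_t]=(1-Y_t)\bar\Delta_t+Y_t(\mu_t^*-\mu_{G_t})$. Subtracting $(1-\mu_t^*)\bar\Delta_t$ and summing gives
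$$\mathbb E[R_n]-R_n^\circ=\sum_{t=m_I+1}^n\mathbb E[e_t],\qquad e_t=(\mu_t^*-Y_t)\bar\Delta_t+Y_t(\mu_t^*-\mu_{G_t}).$$
We claim that
$$-V_t\le e_t\le V_t+2D_t. \tag{3}$$
For the upper bound, the first term of $e_t$ is at most $D_t$. The second equals $Y_t(\mu_t^*-Y_t)+Y_t(Y_t-\mu_{G_t})$, which is at most $D_t+V_t$.

For the lower bound, the second term is nonnegative, and the first can be negative only if $Y_t>\mu_t^*$. In that case $\bar\Delta_t\le\mu_t^*<Y_t$ and $Y_t-\mu_t^*\le Y_t-\mu_{G_t}$, so the first term is at least $-V_t$.

**Second step: The total overshoot.**

Draw an infinite sequence of rewards for each arm in advance, and let the $k$th pull reveal the $k$th entry. Let $\bar X_{j,k}$ be the average of the first $k$ entries for arm $j$.

Given $\mathcal F_s$, the leader is exploited with probability $Y_s$. Distinct exploitations of $j$ up to turn $t$ occur at distinct sample sizes, all in $\{1,\dots,\ell_j(t)\}$. Hence
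$$\begin{aligned}
\sum_{s=m_I+1}^t\mathbb E\big[V_s\mathbf 1\{G_s=j\}\big]
&=\mathbb E\sum_{s=m_I+1}^t\mathbf 1\{j\text{ is exploited at }s\}\,(\hat X_j(s)-\mu_j)^+\\
&\le\sum_{k=1}^{\ell_j(t)}\mathbb E\big[(\bar X_{j,k}-\mu_j)^+\big]
\le\sum_{k=1}^{\ell_j(t)}\frac1{4\sqrt k}\le\frac12\sqrt{\ell_j(t)},
\end{aligned} \tag{4}$$
where the middle inequality is Proposition 1.

**Third step: The deficit.**

Fix $t>m_I$, and put $i=i_t^*$ and $W=\{s\in L_i:m_I<s<t\}$. For $s\in W$, let $P_s=\mathbb P(I_s=i\mid\mathcal F_s)$. We claim that
$$P_s+V_s\mathbf 1\{G_s\ne i\}\ \ge\ \tfrac12\,\pi_s(i)(1-\nu_{i,s}). \tag{5}$$
If $G_s=i$, then $P_s=Y_s+(1-Y_s)\pi_s(i)\ge\pi_s(i)$, which suffices. If $G_s\ne i$, the left side is at least $\pi_s(i)(1-Y_s+V_s)$. When $Y_s\le\frac12$, the factor in parentheses is at least $\frac12$. When $Y_s>\frac12$, it is at least
$$\tfrac12(1-Y_s)+\tfrac12(Y_s-\mu_{G_s})=\tfrac12(1-\mu_{G_s})\ge\tfrac12(1-\nu_{i,s}).$$
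This proves (5).

Let $T$ be the number of pulls of $i$ before turn $t$, and let $X(s)$ be the reward received at turn $s$. Define
$$\xi=\sum_{s\in W}\big(P_s-\mathbf 1\{I_s=i\}\big),\qquad
\eta=\sum_{s\in L_i,\,s<t}\mathbf 1\{I_s=i\}\big(\mu_i-X(s)\big),\qquad
Q=\sum_{s\in W}V_s\mathbf 1\{G_s\ne i\}.$$
Summing (5) over $W$ gives $\frac12\Lambda_t\le T+\xi+Q$. Since $Y_t\ge\hat X_i(t)$, we also have $TD_t\le T(\mu_i-\hat X_i(t))^+=\eta^+$. Multiplying the first inequality by $D_t\in[0,1]$ therefore yields
$$\tfrac12\Lambda_tD_t\le\eta^++\xi^++Q .$$

Each of $\xi$ and $\eta$ is a martingale sum with at most $\ell_i(t)$ terms, of the form covered by Proposition 1. (For $\eta$, condition each term on the past and on $I_s$.) Thus $\mathbb E[\eta^++\xi^+]\le\frac12\sqrt{\ell_i(t)}$.

Every leader at a turn in $W$ has a lifetime that meets $L_i$, so (4) gives $\mathbb E[Q]\le\frac12\big(S_t-\sqrt{\ell_i(t)}\big)$. Adding the two estimates gives $\Lambda_t\,\mathbb E[D_t]\le S_t$, and therefore
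$$\mathbb E[D_t]\le\min\{1,S_t/\Lambda_t\}. \tag{6}$$

Finally, take expectations in (3) and sum over $t$. Bound the total overshoot by (4) with $t=n$, summed over $j\in M$, and bound each deficit by (6). This gives both inequalities of Theorem 2.1. ∎

## B The proof of the comparison

We prove Corollary 2.2. All constants are independent of $\tau$, and we take $\tau>m_I+1$.

**First step: The regret of AG-L.**

The first pool contains a suboptimal arm and all means are below $1$, so $R_n^\circ=\Theta(n)$.

Suppose $t$ is the $k$th turn of its stage. Every available arm has been in the pool for at least $k-1-m_I$ earlier turns after initialization. Hence $\Lambda_t\ge c\,(k-1-m_I)^+$, where $c=(1-\max_j\mu_j)/|M|>0$. Also $S_t\le|M|\sqrt n$. Summing the harmonic series in each stage shows that the error terms in Theorem 2.1 are $\mathcal O(\sqrt n\log n)$.

**Second step: A lower bound on $B_n$.**

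Every $u_s(h,j)$ is positive, and $u_s(h,i_s^*)=1$ because the product is empty. At turn $m_I+1$ there are at least two arms, and $q\ge\mu_1>0$. The repaired weights at that turn therefore sum to a constant
$$Z=1-q+q\sum_{j\in M_{m_I+1}}u_{m_I+1}(h,j)>1 .$$
At each later turn $s$, discard the exploitation of every arm other than $i_s^*$. The remaining weights sum to $1$. After division by $Z$, the products of retained weights thus define a probability law $\mathbb Q$ on histories. Keeping only the exploration part of $U_t(h,j)$, we obtain
$$B_n\ge Z\sum_{t=m_I+2}^n\bar\Delta_t\,\mathbb E_{\mathbb Q}[1-q_t]. \tag{7}$$

For $x_j\in[0,1]$ we have $1-\max_jx_j\ge\prod_j(1-x_j)$. By independence, $1-q_s(h)\ge\prod_{j\in M}(1-\mu_j)$ for every $h$. So under $\mathbb Q$, from turn $m_I+2$ on, each pool arm is explored with conditional probability at least a constant $c'>0$. At the $k$th turn of a stage, the count $t_j$ of each available arm therefore stochastically dominates a binomial variable with parameters $(k-2-m_I)^+$ and $c'$.

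We always have $q_t\le1$. When all these counts are positive, Proposition 1 also gives
$$q_t\le\mu_t^*+\sum_{j\in M_t}\frac1{4\sqrt{t_j}}.$$
It follows that $\mathbb E_{\mathbb Q}[q_t]\le\mu_t^*+\delta_k$ for a sequence $\delta_k\to0$ that does not depend on $\tau$. Substituting in (7) gives $B_n\ge ZR_n^\circ-o(n)$. ∎
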